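\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\title{Sharp Universal Sets for Heavy Attentions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given $n\times d$ matrices $Q$ and $K$, an attention layer applies a non-negative function $f$ to the entries of $QK^T$ and rescales every row to have sum $1$. A set of keys is universal if, whatever the query, it contains each key that receives weight at least $\varepsilon$. For $f(x)=|x|^p$ with $p\ge2$, Kannan, Bhattacharyya, Kacham and Woodruff gave universal sets of size $d^{p/2}/\varepsilon$. An inequality of Lata{\l}a and Nayar lowers this to $\binom{d+p/2-1}{p/2}/\varepsilon$ for even $p$. We improve on both. For $p=4$ and $p=6$ we find the optimal sizes, which are $d(d+2)/(3\varepsilon)$ and $d(d+2)(d+4)/(15\varepsilon)$. For $p=8$ and large $d$ we come within one percent of the optimum, and for all $d$ and $p$ within a factor $O((10/9)^{\min(d,p)})$. In fixed dimension we reduce the dependence on the degree from $p^{d-1}$ to the optimal $p^{(d-1)/2}$. No assumption is made on the data. Lata{\l}a and Nayar asked whether Euclidean space has the largest $p$-summing constant in its dimension. Our results show that the answer is yes for $p=4$ and $p=6$, and no in general.
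\end{abstract}

\section{Introduction}
Attention in a transformer compares every query with every key, so its cost is quadratic in the context length. One remedy is to discard most keys before the queries arrive. For softmax attention this has recently been studied under bounds on norms or inner products \cite{LAK,CFI}. For polynomial attention \cite{KMZ}, the LevAttention scheme of Kannan, Bhattacharyya, Kacham and Woodruff \cite{KBKW} preserves all large attention scores without such bounds. We ask how many keys a scheme of this kind has to keep.

Let $Q$ and $K$ be real $n\times d$ matrices with rows $Q_i$ and $K_j$, and let $f\ge0$. The attention scores and the $f$-sensitivities are
\[
A_{ij}=\frac{f(\langle Q_i,K_j\rangle)}{\sum_\ell f(\langle Q_i,K_\ell\rangle)},
\qquad
\sigma_j=\sup_{y}\frac{f(\langle y,K_j\rangle)}{\sum_\ell f(\langle y,K_\ell\rangle)},
\]
where $0/0=0$. A set $U\subseteq[n]$ is \emph{universal} for $K$ if, for all $Q$, $i$ and $j$, the inequality $A_{ij}\ge\varepsilon$ implies $j\in U$. The main theorem of \cite{KBKW} takes $U=\{j:\sigma_j\ge\varepsilon\}$, which is universal and has at most $\sum_j\sigma_j/\varepsilon$ elements. For $f(x)=|x|^p$, let $\Psi_p(d)$ be the supremum of $\sum_j\sigma_j$ over all $n$ and $K$. The estimate used in \cite{KBKW} for $p\ge2$ is $\Psi_p(d)\le d^{p/2}$, which comes from Lewis weights \cite{CP}.

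The best earlier estimate we know of is in a different language. The number $\Psi_p(d)^{1/p}$ is the optimal constant comparing strong and weak $p$-th moments of random vectors in $\R^d$. It is also the supremum of the $p$-summing constant $\pi_p(F)$ over real $d$-dimensional normed spaces $F$. Lata{\l}a and Nayar \cite[Proposition 6]{LN} proved that
\begin{equation}\label{eq:LN}
\Psi_p(d)\le\binom{d+m-1}{m}^{p/(2m)},\qquad m=\lfloor p/2\rfloor .
\end{equation}
In the other direction, a uniformly random unit vector $u\in\R^d$ gives the lower bound
\[
\Psi_p(d)\ge S_{d,p}:=\frac1{\E|u_1|^p}=\frac{\sqrt\pi\,\Gamma(\frac{d+p}2)}{\Gamma(\frac d2)\Gamma(\frac{p+1}2)} .
\]
They asked \cite[Section 4]{LN} whether equality holds, that is, whether $\pi_p(F)\le\pi_p(\ell_2^d)$. The ratio of \eqref{eq:LN} to $S_{d,p}$ has order $2^{p/2}/\sqrt p$ when $p$ is even and $d\to\infty$. It has order $p^{(d-1)/2}$ when $d$ is fixed and $p\to\infty$.

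\subsection{Our Contributions}
{\bf Smaller Universal Sets.} Our main result collects the bounds of Sections \ref{sec:rank}, \ref{sec:exact} and \ref{sec:general}.

\begin{theorem}\label{thm:main}
Let $f(x)=|x|^p$ with $p\ge2$. Every key matrix has a universal set of size at most $\Psi_p(d)/\varepsilon$, and the following hold with an absolute constant $C$.
\begin{enumerate}
\item $\displaystyle\Psi_4(d)=S_{d,4}=\frac{d(d+2)}3$ and $\displaystyle\Psi_6(d)=S_{d,6}=\frac{d(d+2)(d+4)}{15}$.
\item For all $d$ and $p$, $\ \Psi_p(d)\le C\,(10/9)^{\min(d,p)}\,S_{d,p}$.
\item For $p\ge d$, $\displaystyle\ \Psi_p(d)\le C\sqrt d\,\exp\Big(\frac{Cd^2}{p}\log\frac{2p}d\Big)S_{d,p}$.
\end{enumerate}
Conversely, for fixed $d,p$ and $\varepsilon\to0$, some key matrices need universal sets of size $(1-o(1))S_{d,p}/\varepsilon$. For $p\in\{4,6\}$ and $\varepsilon\le\varepsilon_0(d)$, the worst case size is exactly $\lfloor S_{d,p}/\varepsilon\rfloor$.
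\end{theorem}

Theorem \ref{thm:eight} adds a nearly exact bound for $p=8$. The table compares the resulting bounds on $\varepsilon|U|$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}\hline
 & \cite{KBKW} & \cite{LN} & This paper & Lower bound\\\hline
$p=4$, $d=64$ & $4096$ & $2080$ & $1408$ & $1408$\\
$p=6$, $d=64$ & $262144$ & $45760$ & $19148.8$ & $19148.8$\\
$p=8$, $d\to\infty$ & $d^4$ & $\sim d^4/24$ & $d^4/104$ & $d^4/105$\\
$d$ fixed, $p\to\infty$ & $d^{p/2}$ & $O(p^{d-1})$ & $O(p^{(d-1)/2})$ & $\Omega(p^{(d-1)/2})$\\\hline
\end{tabular}
\end{center}
We have not optimized $C$, so parts 2 and 3 are asymptotic improvements. We do not settle whether $\Psi_p(d)=S_{d,p}$ for even $p\ge8$.

The proof goes as follows. The reciprocal of the total sensitivity is the $p$-th moment of a random entry of a matrix with unit diagonal and rank at most $d$. For Gram matrices and even $p$, the sharp bound on this moment is Sidelnikov's inequality \cite{Sid}. Our matrix need not be symmetric, so that inequality does not apply. For part 1 we use one Hadamard power to show that the singular values of a higher one are uneven. For $p\le d$ we replace the power by a Chebyshev polynomial. For $p\ge d$ we show that any finitely supported distribution on $\R^d$ can be resampled with a prescribed correlation, at no greater cost in mutual information than a Gaussian (Lemma \ref{lem:pair}).

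{\bf Degrees That Are Not Even.} We determine $\Psi_p(d)$ for $2\le p\le4$ and $d\in\{2,3,7,23\}$. In particular $\Psi_3(2)>S_{2,3}$, so the question of \cite{LN} has a negative answer as posed.

{\bf Other Functions.} For the Huber and Tukey functions, \cite{KBKW} obtain $|U|=O(d\log n/\varepsilon)$. Section \ref{sec:huber} proves the optimal bound $|U|\le d/\varepsilon$. Here the order $O(d/\varepsilon)$ is implicit in the proof of \cite[Theorem 4.13]{MMWY}, and our contribution is the constant.

{\bf Notation:} We write $N_k=\binom{d+k-1}{k}$, and $\langle B,B'\rangle=\tr(B^TB')$ for matrices. Logarithms are natural, $\MI$ is mutual information, and $\asymp$ is equality up to absolute constant factors.

\section{Connection to Low Rank Matrices}\label{sec:rank}
Let $f(x)=|x|^p$ with $p\ge2$. Fix $K\ne0$, delete its zero rows, and write $\Psi=\sum_j\sigma_j$.

\begin{lemma}\label{lem:reduce}
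There are vectors $x_i,a_i\in\R^d$ and a positive probability vector $w$ such that $M_{ij}=\langle x_i,a_j\rangle$ satisfies
\[
M_{ii}=1,\qquad|M_{ij}|\le1,\qquad\sum_{i,j}w_iw_j|M_{ij}|^p=1/\Psi .
\]
\end{lemma}
\begin{proof}
The $\ell_p$ unit sphere of the column space of $K$ is compact. So there is $x_i$ with $\|Kx_i\|_p=1$ and $\langle x_i,K_i\rangle=\sigma_i^{1/p}$. Put $a_j=K_j/\sigma_j^{1/p}$ and $w_j=\sigma_j/\Psi$. Then $M_{ii}=1$, the definition of $\sigma_j$ gives $|M_{ij}|\le1$, and $\sum_jw_j|M_{ij}|^p=\|Kx_i\|_p^p/\Psi=1/\Psi$ for every $i$.
\end{proof}

Let $Z=M_{ij}$, where $i$ and $j$ are drawn independently from $w$, and let $m_k=\E Z^k$. Thus $\E|Z|^p=1/\Psi$. Let $B_k$ be the matrix with entries $\sqrt{w_iw_j}\,M_{ij}^k$. Expanding $\langle x_i,a_j\rangle^k$ in monomials shows that $\rank B_k\le N_k$. Also $\tr B_k=1$ and $\langle B_k,B_l\rangle=m_{k+l}$.

The trace of a square matrix $B$ is at most the sum of its singular values in absolute value, so $(\tr B)^2\le\rank(B)\|B\|_F^2$. We apply this to $B_k$ and to linear combinations of $B_0,\dots,B_k$. For every real polynomial $P$ of degree at most $k$, we get
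\begin{equation}\label{eq:rank}
m_{2k}\ge\frac1{N_k},\qquad P(1)^2\le\binom{d+k}k\,\E P(Z)^2 .
\end{equation}
This is the Hadamard power argument behind the Welch bound \cite{Welch,Alon,LN}. The first inequality and Jensen's inequality recover \eqref{eq:LN}.

We next record the standard example that gives the lower bounds in Theorem \ref{thm:main}.

\begin{lemma}\label{lem:lower}
Fix $d$ and $p$. As $\varepsilon\to0$, there are key matrices with $n=(1-o(1))S_{d,p}/\varepsilon$ rows whose only universal set is $[n]$. If $p$ is even and $\varepsilon$ is small enough, one can take $n=\lfloor S_{d,p}/\varepsilon\rfloor$. In particular $\Psi_p(d)\ge S_{d,p}$.
\end{lemma}
\begin{proof}
Choose unit keys whose empirical distribution tends to the uniform one as $n\to\infty$. By equicontinuity, $\frac1n\sum_j|\langle y,K_j\rangle|^p\to1/S_{d,p}$ uniformly over unit vectors $y$. With $Q=K$ we get $A_{ii}=(1+o(1))S_{d,p}/n$ uniformly in $i$, which proves the first claim.

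For even $p$ take a spherical $p$-design, that is, $n$ unit vectors on which every polynomial of degree at most $p$ has the same average as on the sphere. For $d\ge2$ these exist for all sufficiently large $n$ \cite{BRV}. For $d=1$ take equal keys instead. Now $A_{ii}=S_{d,p}/n$ exactly.
\end{proof}

{\bf Streaming Algorithms.} Our sizes can be reached in one pass, up to any factor $1+\eta$, by an eviction rule of the kind used in \cite{CDW}. When a key arrives, add it to the stored set. Overestimate the sensitivities \emph{within the stored set} by a factor of at most $1+\eta$, and delete the keys whose estimate is below $\varepsilon$. Passing to a subset can only raise a sensitivity, so no key with $\sigma_j\ge\varepsilon$ is deleted. At most $(1+\eta)\Psi_p(d)/\varepsilon$ keys survive each step. Each estimate is one $\ell_p$ regression on the stored keys, so for constant $p$ and $\eta$ the total time is $n\cdot\mathrm{poly}(d/\varepsilon)$.

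\section{Attention Scores Using Small Degrees}\label{sec:exact}
Since $\Psi_p(1)=1$, we assume $d\ge2$ in this section. Equality in $m_{2k}\ge1/N_k$ requires $B_k$ to have $N_k$ equal singular values. This cannot happen if $B_k$ correlates well with a matrix of smaller rank.

\begin{lemma}\label{lem:two}
Let $B$ and $B'\ne0$ be real $n\times n$ matrices with $\tr B=1$, $\rank B\le N$ and $\rank B'\le r<N$. Suppose that $\sqrt r\,\langle B,B'\rangle\ge\tau\|B'\|_F$, where $r/N\le\tau\le1$. Then
\[
\|B\|_F^2\ge\frac{\tau^2}r+\frac{(1-\tau)^2}{N-r}.
\]
\end{lemma}
\begin{proof}
Let $s_1\ge\dots\ge s_N$ be the leading singular values of $B$, padded with zeros if necessary, and let $t=(r\sum_{i\le r}s_i^2)^{1/2}$. If $\Pi$ is the orthogonal projection onto the column space of $B'$, then
\[
\langle B,B'\rangle=\langle\Pi B,B'\rangle\le\|\Pi B\|_F\|B'\|_F\le t\|B'\|_F/\sqrt r .
\]
So $t\ge\tau$. Since $\sum_is_i\ge1$ and $\sum_{i\le r}s_i\le t$, we have $\sum_{i>r}s_i\ge1-t$. By Cauchy--Schwarz,
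\[
\|B\|_F^2\ge\frac{t^2}r+\frac{\max(1-t,0)^2}{N-r}.
\]
The right side is increasing for $t\ge r/N$.
\end{proof}

\begin{theorem}\label{thm:exact}
We have $m_4\ge\frac3{d(d+2)}$ and $m_6\ge\frac{15}{d(d+2)(d+4)}$.
\end{theorem}
\begin{proof}
By \eqref{eq:rank}, $\theta:=dm_2\ge1$. Apply Lemma \ref{lem:two} to $B_2$ and $B_0$, with $N=N_2$, $r=1$ and $\tau=m_2$. This gives
\[
m_4\ge m_2^2+\frac{2(1-m_2)^2}{(d-1)(d+2)} .
\]
The right side is convex in $m_2$. At $m_2=1/d$ it has value $\frac3{d(d+2)}$ and slope $\frac2{d+2}$. Therefore
\begin{equation}\label{eq:tangent}
m_4\ge\frac{1+2\theta}{d(d+2)}\ge\frac{3\sqrt\theta}{d(d+2)},
\end{equation}
where the last step is $(2\sqrt\theta-1)(\sqrt\theta-1)\ge0$. This proves the first claim.

Next, \eqref{eq:tangent} gives $\sqrt d\,\langle B_3,B_1\rangle/\|B_1\|_F=dm_4/\sqrt\theta\ge3/(d+2)$. Apply Lemma \ref{lem:two} to $B_3$ and $B_1$, with $N=N_3$, $r=d$ and $\tau=3/(d+2)$. Here $r/N=\frac6{(d+1)(d+2)}\le\tau$ and $N-r=d(d-1)(d+4)/6$. Hence
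\[
m_6\ge\frac9{d(d+2)^2}+\frac{6(d-1)}{d(d+2)^2(d+4)}=\frac{15}{d(d+2)(d+4)} .\qedhere
\]
\end{proof}

Together with Lemmas \ref{lem:reduce} and \ref{lem:lower}, this proves part 1 of Theorem \ref{thm:main} and its final sentence. For degrees between $2$ and $4$ we combine \eqref{eq:tangent} with Hermite interpolation, which was used for Gram matrices in \cite{BGMPV}.

\begin{theorem}\label{thm:noneven}
For $2\le p\le4$,
\[
\Psi_p(d)\le\frac{N_2}{1+(N_2-1)(d+2)^{-p/2}},
\]
with equality if $d\in\{2,3,7,23\}$. In particular $\Psi_3(2)=12/5>3\pi/4=S_{2,3}$.
\end{theorem}
\begin{proof}
Let $\alpha=1/(d+2)$ and $g(s)=s^{p/2}$. Choose $c$ so that $h(s)=g(\alpha)+g'(\alpha)(s-\alpha)+c(s-\alpha)^2$ has $h(1)=1$. Convexity of $g$ gives $c\ge0$. For $s\in(0,1]$ the interpolation error is $g(s)-h(s)=g'''(\xi)(s-\alpha)^2(s-1)/6$ for some $\xi>0$. This is non-negative, so $g\ge h$ on $[0,1]$.

By \eqref{eq:rank} and the first inequality in \eqref{eq:tangent},
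\[
\E Z^2\ge\frac1d,\qquad\E(Z^2-\alpha)^2\ge\frac1{d(d+2)}+\alpha^2 .
\]
Let $Y$ equal $1$ with probability $1/N_2$, and $\alpha$ otherwise. Both inequalities become equalities when $Y$ replaces $Z^2$. Hence $1/\Psi\ge\E h(Z^2)\ge\E h(Y)=\E g(Y)$, which is the upper bound.

In the four listed dimensions there are $N_2$ unit vectors whose pairwise squared inner products all equal $\alpha$ \cite{LS}. Taking them as both keys and queries attains the bound.
\end{proof}

\begin{theorem}\label{thm:eight}
For all sufficiently large $d$, $\ d^4/105\le\Psi_8(d)\le d^4/104$.
\end{theorem}
\begin{proof}
The lower bound holds because $S_{d,8}=d(d+2)(d+4)(d+6)/105$. If the upper bound fails for infinitely many $d$, then along some sequence of key matrices with $d\to\infty$ we have $d^km_{2k}\to\nu_{2k}$ for $k\le4$, with $\nu_8\le104$. For a fixed monic polynomial $P$ of degree $k$, \eqref{eq:rank} gives
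\[
\E P(\sqrt d\,Z)^2\ge P(\sqrt d)^2\Big/\binom{d+k}k\longrightarrow k! .
\]
Put $a=\nu_2$, $h=\nu_4-a^2$ and $g=\nu_6-a\nu_4$. Take $P$ to be, in turn, $z$, $z^2-a$, $z^3-(\nu_4/a)z$ and $z^4-\nu_4-(g/h)(z^2-a)$. We obtain
\[
a\ge1,\qquad h\ge2,\qquad\nu_6\ge\nu_4^2/a+6,\qquad\nu_8\ge\nu_4^2+g^2/h+24 .
\]
The third inequality says that $g\ge h(a+h/a)+6$. So
\[
\nu_8\ge24+(a^2+h)^2+h\,(a+h/a+6/h)^2 .
\]
This is increasing in $h\ge2$, because $a+3h/a\ge2\sqrt6>6/h$. Thus $\nu_8\ge G(a)$, where $G(a)=24+(a^2+2)^2+2(a+2/a+3)^2$. The function $G$ is convex for $a>0$, with $G(1.1)>104.3$, $-2<G'(1.1)<0$ and $G'(1.2)>0$. Its minimum therefore exceeds $104.1$, a contradiction.
\end{proof}

\section{Attention Scores Using $f(x)=|x|^p$}\label{sec:general}
We now prove parts 2 and 3 of Theorem \ref{thm:main}. Let $b(x)=(1+x)^{1+x}/x^x$. We have $\binom{d+k}k\le b(d/k)^k$, and Stirling's formula gives
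\begin{equation}\label{eq:stirling}
S_{d,p}\asymp\sqrt{\frac d{d+p}}\;b(d/p)^{p/2}=\sqrt{\frac d{d+p}}\;b(p/d)^{d/2}.
\end{equation}
Note that $\log b(x)=1+\int_x^{x+1}\log t\,dt$. So Jensen's inequality gives both $b(x)\le e(x+\frac12)$ and $b'(x)=b(x)\int_x^{x+1}dt/t\ge e$. Since $b(1)=4>1.47e$,
\begin{equation}\label{eq:b}
e(x+0.47)\le b(x)\le e(x+0.5)\qquad\text{for }x\ge1 .
\end{equation}

\subsection{Degree at most the dimension}
\begin{theorem}\label{thm:cheb}
If $2\le p\le d$, then $\Psi=O(1.22^{p/2}S_{d,p})$.
\end{theorem}
\begin{proof}
For $p<3$, \eqref{eq:LN} gives $\Psi\le d^{p/2}=O(S_{d,p})$. So let $p\ge3$, and put $k=\lfloor p/3\rfloor$, $x=d/p$, $R=\Psi^{1/p}$ and $\gamma=5^{5/6}/3$. If $R<\gamma$, then $R^2<4\le b(x)$ and \eqref{eq:stirling} finishes the proof. Assume $R\ge\gamma$.

The weighted AM--GM inequality gives
\[
\cosh s=\tfrac56\cdot\tfrac35e^s+\tfrac16\cdot3e^{-s}\ge e^{2s/3}/\gamma .
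\]
So the Chebyshev polynomial $T_k$ satisfies $T_k(\cosh s)^2\le e^{2ks}\le(\gamma\cosh s)^p$ for $s\ge0$. As $|T_k|\le1$ on $[-1,1]$, we get $T_k(t)^2\le1+|\gamma t|^p$ for all real $t$. Hence $P(z)=T_k(Rz/\gamma)$ has $\E P(Z)^2\le2$.

Write $R/\gamma=\cosh s$ with $s\ge0$. Then $P(1)\ge e^{ks}/2$, and \eqref{eq:rank} yields $e^{2ks}\le8\,b(d/k)^k$. Since $d/k\le3x(1+1/k)$, \eqref{eq:b} gives
\[
e^{2s}\le\kappa\,e\,(3x+\tfrac12),\qquad\kappa:=8^{1/k}(1+1/k).
\]
This upper bound exceeds $9$, and $v+1/v$ is increasing for $v\ge1$. Using \eqref{eq:b} again,
\[
R^2=\frac{\gamma^2}4\big(e^{2s}+2+e^{-2s}\big)\le\frac{\gamma^2\kappa}4\Big(e(3x+\tfrac12)+2+\tfrac19\Big)\le\frac{3\gamma^2}4\,\kappa\,b(x).
\]
Finally, $3\gamma^2/4=5^{5/3}/12<1.22$ and $\kappa^{p/2}\le(8e)^3$. Raise to the power $p/2$ and use \eqref{eq:stirling}.
\end{proof}

\subsection{A resampling lemma}
\begin{lemma}\label{lem:pair}
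Let $a_1,\dots,a_n\in\R^d$, let $w$ be a positive probability vector, and let $\bar a=\sum_iw_ia_i$. For every $\rho\in(0,1)$ there are random indices $I$ and $J$, each with law $w$, such that
\[
\E[a_J\mid I]=\rho\,a_I+(1-\rho)\bar a\qquad\text{and}\qquad\MI(I;J)\le-\frac d2\log(1-\rho^2).
\]
\end{lemma}

The bound is the mutual information of two $\rho$-correlated standard Gaussian vectors. We build the pair from a discrete form of Eldan's stochastic localization \cite{Eldan}, with linear tilts as in \cite{CE}, viewed as a sequence of noisy observations as in \cite{EM}. Bounding $\MI(I;J)$ by the information in the observations gives only $-\frac d2\log(1-\rho)$. The improvement comes from \eqref{eq:chain} and \eqref{eq:joint} below.

We will use the Gibbs variational inequality: for distributions $P,P'$ on a finite set and any function $h$,
\begin{equation}\label{eq:gibbs}
\mathrm{KL}(P\|P')\ge\E_Ph-\log\E_{P'}e^h .
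\end{equation}

\begin{proof}
Fix $\eta>0$ and a large integer $T$, and define $\delta$ by $(1-\delta)^T=1-\rho$. In this proof, implied constants may depend on everything except $T$ and the observations.

\emph{Construction.} Draw $I$ from $w$. We generate $Y_1,\dots,Y_T\in\{\pm1\}^d$ and write $H_t=(Y_1,\dots,Y_t)$. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $a_I$ given $H_t$, and set
\[
\phi_t(i)=(\Sigma_t+\eta\Id)^{-1/2}(a_i-\mu_t),\qquad
\Pr[Y_{t+1}=y\mid H_t,I]=2^{-d}\big(1+\sqrt\delta\,\langle y,\phi_t(I)\rangle\big).
\]
Since $\|\phi_t(i)\|_2=O(1)$, these are probabilities for large $T$. Given $H_t$, the vector $\phi_t(I)$ has mean zero, so $Y_{t+1}$ is uniform. Direct calculation and Bayes' rule give
\begin{equation}\label{eq:step}
\E[Y_{t+1}\mid H_t,I]=\sqrt\delta\,\phi_t(I),\qquad
\mu_{t+1}=\mu_t+\sqrt\delta\,\Sigma_t(\Sigma_t+\eta\Id)^{-1/2}Y_{t+1}.
\end{equation}
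By the law of total covariance,
\begin{equation}\label{eq:cov}
\E[\Sigma_{t+1}\mid H_t]=\Sigma_t-\delta\,\Sigma_t^2(\Sigma_t+\eta\Id)^{-1}\succeq(1-\delta)\Sigma_t .
\end{equation}
Let $J$ be a conditionally independent copy of $I$ given $H_T$. Then $(J,H_T)$ has the same law as $(I,H_T)$.

\emph{The conditional mean.} By \eqref{eq:step},
\[
\E[a_I-\mu_{t+1}\mid H_t,I]=(1-\delta)(a_I-\mu_t)+\delta\eta(\Sigma_t+\eta\Id)^{-1}(a_I-\mu_t).
\]
The last term has mean square $\delta^2\eta^2\,\E\tr\big(\Sigma_t(\Sigma_t+\eta\Id)^{-2}\big)\le\delta^2d\eta$. Take expectations given $I$ and iterate. Since $\sum_{s\ge0}\delta(1-\delta)^s=1$ and $\E[a_J\mid I]=\E[\mu_T\mid I]$, we get
\begin{equation}\label{eq:mean}
\big\|\E[a_I-a_J\mid I]-(1-\rho)(a_I-\bar a)\big\|_{L_2}\le\sqrt{d\eta}.
\end{equation}

\emph{The mutual information.} Conditional independence and the chain rule give
\begin{equation}\label{eq:chain}
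\MI(I;J)=2\MI(I;H_T)-\MI(I,J;H_T)=\sum_{t=0}^{T-1}\Big(2\MI(I;Y_{t+1}\mid H_t)-\MI(I,J;Y_{t+1}\mid H_t)\Big).
\end{equation}
To bound term $t$, condition throughout on a value of $H_t$. Let $\tau=\E\|\phi_t(I)\|_2^2\le d$ and $r_t=1-(1-\delta)^{T-t}$. The expansion $(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$ gives
\[
2\MI(I;Y_{t+1})=\delta\tau+O(\delta^{3/2}).
\]
By \eqref{eq:cov},
\[
\E(a_I-\mu_t)(a_J-\mu_t)^T=\operatorname{Cov}(\mu_T)=\Sigma_t-\E\Sigma_T\preceq r_t\Sigma_t,
\]
and so $\E\langle\phi_t(I),\phi_t(J)\rangle\le r_t\tau$. Put $v=\sqrt\delta\,(\phi_t(I)+\phi_t(J))/(1+r_t)$. Then $\E\|v\|_2^2\le2\delta\tau/(1+r_t)$. Applying \eqref{eq:step} to both $I$ and $J$ gives $\E\langle v,Y_{t+1}\rangle=2\delta\tau/(1+r_t)$.

For each value of $(I,J)$, apply \eqref{eq:gibbs} to the conditional law of $Y_{t+1}$ and the uniform law, with $h(y)=\langle v,y\rangle$. The uniform average of $e^{\langle v,y\rangle}$ is at most $e^{\|v\|_2^2/2}$, so
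\begin{equation}\label{eq:joint}
\MI(I,J;Y_{t+1})\ge\E\langle v,Y_{t+1}\rangle-\tfrac12\E\|v\|_2^2\ge\frac{\delta\tau}{1+r_t}.
\end{equation}
Thus term $t$ of \eqref{eq:chain} is at most $\delta d\,r_t/(1+r_t)+O(\delta^{3/2})$. We have $r_0=\rho$, $r_T=0$, $r_t-r_{t+1}=\delta(1-r_{t+1})$ and $\delta=O(1/T)$. So as $T\to\infty$, the sum of these bounds tends to
\[
d\int_0^\rho\frac{r\,dr}{1-r^2}=-\frac d2\log(1-\rho^2).
\]
The joint laws of $(I,J)$ lie in a compact set on which mutual information is continuous. Take a subsequential limit as $T\to\infty$, and then one as $\eta\to0$. By \eqref{eq:mean}, the limit has both required properties.
\end{proof}

\subsection{Degree at least the dimension}
We first turn Lemma \ref{lem:pair} into a lower bound on an exponential moment of $Z$.

\begin{lemma}\label{lem:laplace}
For every $\lambda\ge d$,
\[
\E e^{-\lambda(1-|Z|)}\ge\frac{\sqrt\lambda}{3e^{3/2}\,d}\,\Big(e\Big(\frac\lambda d+\frac13\Big)\Big)^{-d/2}.
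\]
\end{lemma}
\begin{proof}
Let $N=\lceil\sqrt\lambda/d\rceil$, and let $\mathcal R$ consist of the $2N$ numbers $\pm(1+s/\sqrt\lambda)$ for $s=0,\dots,N-1$. Their absolute values lie in $[1,1+1/d]$. Give the index $(i,r)\in[n]\times\mathcal R$ the weight $w_i/(2N)$ and the vector $ra_i$, with $w$ and $a_i$ from Lemma \ref{lem:reduce}. These vectors have mean zero. Apply Lemma \ref{lem:pair} to them with $\rho=1-d/(2\lambda)$, and define
\[
h\big((i,r),(j,r')\big)=\lambda\big(rr'M_{ij}-r^2/2-r'^2/2\big).
\]
For the resulting pair, $r'a_j$ has conditional mean $\rho ra_i$ given $(i,r)$. Since $\langle x_i,a_i\rangle=1$,
\[
\E h=-\lambda(1-\rho)\,\E r^2\ge-\tfrac d2(1+1/d)^2\ge-\tfrac d2-\tfrac32 .
\]
On the other hand, $|M_{ij}|\le1$ and $|rr'|\ge1$ give the pointwise bound
\[
h\le-\tfrac\lambda2(|r|-|r'|)^2-\lambda(1-|M_{ij}|).
\]
We have $\sum_{s\in\mathbb Z}e^{-s^2/2}<3$. So for independent indices, the mean of $e^h$ is at most $(3/N)\,\E e^{-\lambda(1-|Z|)}$. Applying \eqref{eq:gibbs} to the joint law and the product law gives
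\[
\frac{3d}{\sqrt\lambda}\,\E e^{-\lambda(1-|Z|)}\ge e^{-3/2}e^{-d/2}(1-\rho^2)^{d/2}.
\]
Finally, with $v=\lambda/d\ge1$, we have $(1-\rho^2)^{-1}=v^2/(v-\frac14)\le v+\frac13$.
\end{proof}

\begin{theorem}\label{thm:large}
If $p\ge\max(d,2)$, then $\Psi=O(d^{3/4}\,1.23^{d/2}S_{d,p})$, and part 3 of Theorem \ref{thm:main} holds.
\end{theorem}
\begin{proof}
We may assume $\Psi>1$. Put $t=(\log\Psi)/p$. With $m=\lfloor p/2\rfloor$ we have $d\le2m+1$, so \eqref{eq:LN} gives $e^{2t}\le\binom{3m}m^{1/m}\le27/4$. Hence $t<1$. Let $\lambda=pt/(1-e^{-t})$. From $u\coth u\le1+u^2/3$ we get
\[
p\le\lambda\le p\,(1+t/2+t^2/12)\le p+\tfrac7{12}\log\Psi .
\]
The concave function $p\log z$ agrees with $-\lambda(1-z)$ at $z=e^{-t}$ and at $z=1$. So $e^{-\lambda(1-z)}$ is at most $z^p$ on $[e^{-t},1]$, and at most $1/\Psi$ on $[0,e^{-t}]$. It follows that $\E e^{-\lambda(1-|Z|)}\le2/\Psi$.

Write $y=p/d\ge1$ and $V=y+\frac13+\frac7{12d}\log\Psi$. Since $6e^{3/2}<27$, Lemma \ref{lem:laplace} yields
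\begin{equation}\label{eq:boot}
\Psi\le\frac{27d}{\sqrt p}\,(eV)^{d/2}.
\end{equation}
Let $\Delta=\log(27\sqrt d)/d$. Taking logarithms in \eqref{eq:boot} gives $\frac1d\log\Psi\le\Delta+\frac12+\frac12\log V$, and therefore
\begin{equation}\label{eq:V}
V\le y+\tfrac58+\tfrac7{24}\log V+\Delta .
\end{equation}
Substituting $\log V\le V/2-0.3$, we obtain
\[
V\le\tfrac{48}{41}(y+0.54+\Delta)\le1.23\,(1+\Delta)(y+0.47).
\]
By \eqref{eq:b}, $eV\le1.23(1+\Delta)b(y)$. Also $(1+\Delta)^{d/2}=O(d^{1/4})$, and \eqref{eq:stirling} gives $(d/\sqrt p)\,b(y)^{d/2}\asymp\sqrt d\,S_{d,p}$. So \eqref{eq:boot} proves the first claim.

We have also shown that $V=O(y)$. Then \eqref{eq:V} gives $V\le y+O(\log(2y))$, and hence $eV\le b(y)\big(1+O(\log(2y)/y)\big)$. Substituting this in \eqref{eq:boot} proves part 3.
\end{proof}

Since $1.23<(10/9)^2$, Theorems \ref{thm:cheb} and \ref{thm:large} give part 2. This completes the proof of Theorem \ref{thm:main}.

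\begin{remark}
Lemma \ref{lem:pair} also applies to softmax, $f(x)=e^x$. Restrict the supremum defining $\sigma_i$ to queries $q$ whose logits $\langle q,K_j\rangle$ lie in some interval of length $\beta$. Let $q_i$ attain $\sigma_i$, and let $\Psi=\sum_i\sigma_i$ and $w=\sigma/\Psi$. Then $1/\Psi=\sum_{i,j}w_iw_je^{h(i,j)}$, where $h(i,j)=\langle q_i,K_j-K_i\rangle+\log(w_i/w_j)$. For the pair obtained by applying Lemma \ref{lem:pair} to the keys, $\E h\ge-(1-\rho)\beta$. By \eqref{eq:gibbs},
\[
\Psi\le\inf_{0<\rho<1}e^{(1-\rho)\beta}(1-\rho^2)^{-d/2}.
\]
The limit $\rho\to0$ is the bound $e^\beta$ used for uniform sampling in \cite{CFI}. For $\beta\ge d$, the choice $\rho=1-d/(2\beta)$ gives $\Psi\le(e(\beta/d+1/3))^{d/2}$.
\end{remark}

\section{Attention Scores Using the Huber and Tukey Functions}\label{sec:huber}
Call $f$ \emph{subquadratic} if it is even, $f(0)=0$, and on $(0,\infty)$ it is positive and non-decreasing while $f(x)/x^2$ is non-increasing. The usual continuous Huber and Tukey functions are subquadratic, as is $|x|^p$ for $0<p\le2$.

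We use the theorem on radial isotropic position \cite{KT,Barthe}, also known as the Forster transform \cite{Forster}. Let $v_1,\dots,v_N$ be non-zero vectors in an $r$-dimensional Euclidean space. Suppose that every subspace of dimension $s$, with $0<s<r$, contains fewer than $Ns/r$ of them. Then there is an invertible linear map $T$ such that the vectors $u_j=Tv_j/\|Tv_j\|_2$ satisfy $\sum_ju_ju_j^T=(N/r)\Id$.

\begin{theorem}
If $f$ is subquadratic, then $U=\{j:\sigma_j\ge\varepsilon\}$ has at most $d/\varepsilon$ elements. If $1/\varepsilon$ is an integer, some key matrix has no smaller universal set.
\end{theorem}
\begin{proof}
Assume $U\ne\emptyset$. The keys in $U$ are non-zero. For a non-zero subspace $L$, let $U_L=\{j\in U:K_j\in L\}$. Among the subspaces maximizing $|U_L|/\dim L$, choose one of least dimension. Then $|U_L|/\dim L\ge|U|/d$, and the keys in $U_L$ satisfy the hypothesis above inside $L$. Write $TK_j=t_ju_j$ with $t_j>0$, and let $i\in U_L$ minimize $t_i$.

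Take any query $y$ with $\langle y,K_i\rangle\ne0$. There are $c>0$ and a unit vector $z\in L$ such that $\langle y,K_j\rangle=ct_j\langle z,u_j\rangle$ for all $j\in U_L$. The two monotonicity assumptions give
\[
f(\langle y,K_j\rangle)\ge f(ct_i\langle z,u_j\rangle)\ge\langle z,u_j\rangle^2f(ct_i)\ge\langle z,u_j\rangle^2f(\langle y,K_i\rangle).
\]
Summing over $j\in U_L$ shows that $\varepsilon\le\sigma_i\le\dim L/|U_L|\le d/|U|$.

For the lower bound, let $K$ consist of $1/\varepsilon$ copies of each standard basis vector. With $Q=K$, every $A_{ii}$ equals $\varepsilon$.
\end{proof}

\end{document}
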